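# When Are Sample Centres Optimal for Coefficient Regularized Kernel-based Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Coefficient regularized algorithms use kernel sections centred at sample points, and their approximation error is a random K-functional. We give a necessary and sufficient condition for this K-functional to have a prescribed polynomial rate on the range of the integral operator. When the singular values decay regularly, the condition decides whether sample centres are as good as optimally designed ones. It requires that the points of small leverage form a dominating set. The kernel need only be bounded and measurable, and no logarithmic factor is lost. The proof rests on a reverse form of Maurey's inequality that holds for every kernel, distribution and target. We apply the results to regression and classification.

**Keywords:** Coefficient regularization, sample dependent hypothesis spaces, K-functional, converse theorem, leverage function, general kernels

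## 1 Introduction

This paper determines when sample points make good centres for coefficient regularized learning with a general kernel.

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\rho_X)$, and $\|\cdot\|_2$ for the Euclidean norm.

A *general kernel* is a Borel function $K:X\times X\to\mathbb R$ with $\kappa:=\sup|K|<\infty$. It need not be symmetric, continuous or positive definite. Put $k_t=K(\cdot,t)$. Centres $\overline X=(x_1,\dots,x_m)$ generate the functions $f_\alpha=\sum_j\alpha_jk_{x_j}$.

The coefficient regularized algorithm [1,2,3] takes its centres from the sample, so they are independent with law $\rho_X$. It minimizes the empirical squared error plus $\lambda m\|\alpha\|_2^2$. For a target $f$, the smallest regularized excess risk available with these centres is the K-functional

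$$K_{\overline X}(f,\lambda)=\min_{\alpha\in\mathbb R^m}\big\{\|f-f_\alpha\|^2+\lambda m\|\alpha\|_2^2\big\}.\tag{1}$$

We denote its expectation over sample centres by $F_m(f,\lambda)$. The basic assumption on the target is

$$f=L\varphi:=\int_X\varphi(t)k_t\,d\rho_X(t),\qquad\varphi\in L_2(\rho_X),\tag{2}$$

where $L\ne0$. Under (2), Sheng, Ye and Wang [4] showed that some choice of centres satisfies

$$K_{\overline X}(f,\lambda)\le\lambda\|\varphi\|^2+\frac1m\Big(\int_X\varphi(t)^2\|k_t\|^2d\rho_X(t)-\|f\|^2\Big),\tag{3}$$

an inequality of Maurey's type [5]. Sheng, Ye and Yu [1] set out to show that sample centres do equally well. They used (3) for sample centres, with confidence $1-\delta$ and an extra factor $1/\delta$, and stated the learning rate $m^{-1/6}$.

Both estimates have order $\lambda+1/m$, so they cannot tell the two kinds of centres apart. In fact designed centres can do much better. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $T=LL^*$. If they decay regularly, suitable centres give a squared approximation error $O(\mu_m)$ [6,7]; see the survey [8]. For sample centres, the known general results use the *leverage function* and its mean,

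$$\ell_\lambda(t)=\langle k_t,(T+\lambda)^{-1}k_t\rangle,\qquad\mathcal N(\lambda)=\int_X\ell_\lambda\,d\rho_X=\sum_j\frac{\mu_j}{\mu_j+\lambda}.$$

Bach [9] proved that, with confidence $1-\delta$, one has $K_{\overline X}(L\varphi,\lambda)\le8\lambda\|\varphi\|^2$ for all $\varphi$, provided that

$$m\ge5\mathcal N_\infty(\lambda)\log\frac{16\mathcal N_\infty(\lambda)}{\delta},\qquad\mathcal N_\infty(\lambda)=\sup_t\ell_\lambda(t).\tag{4}$$

Supremum bounds of this kind remain standard hypotheses for random features [10,11] and for indefinite kernels [12,13]. In finite dimension, the small-ball condition [14] is a different sufficient hypothesis. For integration in Sobolev spaces, geometric arguments show that uniform random points are optimal [15]. To our knowledge, no condition that is both necessary and sufficient was known for general kernels.

We show that the supremum in (4) should be replaced by the following quantity. For $\gamma\ge1$, call a Borel set $G\subset X$ *$(\gamma,\lambda)$-dominating* if

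$$\int_X\langle h,k_t\rangle^2d\rho_X(t)+\lambda\|h\|^2\le\gamma\Big(\int_G\langle h,k_t\rangle^2d\rho_X(t)+\lambda\|h\|^2\Big)\quad\text{for all }h\in L_2(\rho_X).\tag{5}$$

Define the *critical leverage*

$$n_\gamma(\lambda)=\min\big\{n\in\{1,2,\dots\}:\ \{t:\ell_\lambda(t)\le n\}\text{ is }(\gamma,\lambda)\text{-dominating}\big\}.$$

It is at most $\lceil\mathcal N_\infty(\lambda)\rceil$, and it is nonincreasing in both $\gamma$ and $\lambda$. We compare $F_m$ with the deterministic K-functional

$$D(f,\lambda)=\min_\varphi\big\{\|f-L\varphi\|^2+\lambda\|\varphi\|^2\big\}.$$

A positive nonincreasing sequence $(\lambda_m)$ is *doubling* if there is $B>0$ with $\lambda_m\le2^B\lambda_{2m}$ for all $m$. The main example is $\lambda_m=m^{-b}$. We can now state the main theorem.

**Theorem 1.1.** Let $K$ be a general kernel and $(\lambda_m)$ a doubling sequence. The following statements are equivalent.

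(i) There is $C$ such that, for every $m$ and every $\|\varphi\|\le1$, sample centres satisfy $K_{\overline X}(L\varphi,\lambda_m)\le C\lambda_m$ with probability at least $1/2$.

(ii) There is $C$ such that $D(f,\lambda)\le F_m(f,\lambda)\le CD(f,\lambda)$ for all $m$, all $f\in L_2(\rho_X)$ and all $\lambda\ge\lambda_m$.

(iii) There is $\gamma\ge1$ such that $n_\gamma(\lambda_m)\le\gamma m$ for all $m$.

When they hold, (i) is also true with confidence $1-\delta$ and with $C'\log^{B+1}(2/\delta)$ in place of $C$.

To compare with designed centres, put

$$e_m(\lambda)=\sup_{\|\varphi\|\le1}F_m(L\varphi,\lambda),\qquad e_m^{\rm opt}(\lambda)=\inf_\Pi\sup_{\|\varphi\|\le1}\mathbb E_{\overline X\sim\Pi}K_{\overline X}(L\varphi,\lambda).$$

Here $\Pi$ ranges over all probability measures on $X^m$. This covers every deterministic or randomized design that knows $K$ and $\rho_X$.

**Theorem 1.2.** Suppose that $(\mu_m)$ is doubling and $\sum_{j>m}\mu_j=O(m\mu_m)$, as when $\mu_m\asymp m^{-b}$ with $b>1$. Then $e_m^{\rm opt}(\lambda)\asymp\lambda+\mu_m$ uniformly in $m\ge1$ and $0<\lambda\le1$. Moreover,

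$$e_m(\lambda)\asymp e_m^{\rm opt}(\lambda)\text{ on this range}\iff n_\gamma(\mu_m)\le\gamma m\text{ for some }\gamma\text{ and all }m.$$

Both theorems come from the following statement, which needs no assumption on rates.

**Theorem 1.3.** Let $\lambda>0$, $\gamma\ge1$ and $m\ge1$.

(a) If $F_m(f,\lambda)\le\gamma D(f,\lambda)$ for all $f$, then $m\ge n_{6\gamma}(\lambda)/(7\gamma)$.

(b) If $m\ge4\gamma\sum_{j\ge0,\ 2^j\lambda<\mu_1}n_\gamma(2^j\lambda)$, then $F_m(f,\lambda)\le8\gamma D(f,\lambda)$ for all $f$.

Finally, we estimate the K-functional of an individual target from both sides. Fix $\lambda$. For $n>0$ and a bounded nonnegative quadratic form $P$ on $L_2(\rho_X)$, define

$$\Phi_n[P](f)=\min_\varphi\Big\{\|f-L\varphi\|^2+\int_X\varphi(t)^2\Big(\lambda+\frac{P(k_t)}n\Big)d\rho_X(t)\Big\}.$$

The argument behind (3) gives $F_m\le\Phi_m[\|\cdot\|^2]$. This inequality is reversed when $\|k_t\|^2$ is replaced by $D(k_t,\lambda)$. Let $D_n^*$ be the limit of the increasing sequence $P_0=0$, $P_{i+1}=\Phi_n[P_i]$, and note that $P_1=D(\cdot,\lambda)$.

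**Theorem 1.4.** For every general kernel, every $f\in L_2(\rho_X)$, every $\lambda>0$ and every $m\ge1$, the following hold.

(a) $F_m(f,\lambda)\ge\dfrac m{m+2}\,\Phi_m[D(\cdot,\lambda)](f)$.

(b) $F_m(f,\lambda)\le2D_n^*(f)$ for every positive integer $n$ with $m\ge4n\lceil\log_2(1+\mu_1/\lambda)\rceil$.

(c) If the statements of Theorem 1.1 hold and $\lambda\ge\lambda_m$, then $F_m(f,\lambda)\le\Phi_{cm}[D(\cdot,\lambda)](f)$, where $c>0$ does not depend on $f$, $\lambda$ or $m$.

The equation $P=\Phi_n[P]$ is a form of the self-consistent equation of random matrix theory. Its solution is known to approximate the expected resolvent under concentration or bounded leverage assumptions [16,17]. Part (a) needs no such assumption. Our upper estimates adapt the repeated Monte Carlo correction of residuals used by Krieg [18], and the sample splitting used for control variates in [19].

## 2 Proof of main results

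For a Borel function $w:X\to[0,1]$, put

$$T_w=\int_Xw(t)\,k_t\otimes k_t\,d\rho_X(t),\qquad T_G=T_{1_G},\qquad T_{\overline X}=\frac1m\sum_{j=1}^mk_{x_j}\otimes k_{x_j}.$$

Thus $L^*h(t)=\langle h,k_t\rangle$, and (5) reads $T+\lambda\preceq\gamma(T_G+\lambda)$.

For a bounded operator $A$ between Hilbert spaces, the minimum over $a$ of $\|f-Aa\|^2+\lambda\|a\|^2$ equals $\lambda\langle f,(AA^*+\lambda)^{-1}f\rangle$, and the minimizer is linear in $f$. Hence

$$K_{\overline X}(f,\lambda)=\lambda\langle f,(T_{\overline X}+\lambda)^{-1}f\rangle,\tag{6}$$

$$\min_\varphi\Big\{\|f-L\varphi\|^2+\lambda\int_{\{w>0\}}\frac{\varphi^2}w\,d\rho_X\Big\}=\lambda\langle f,(T_w+\lambda)^{-1}f\rangle,\tag{7}$$

where $\varphi$ is required to vanish on $\{w=0\}$.

In particular, $K_{\overline X}$, $F_m$ and $D$ are nonnegative quadratic forms in $f$, bounded by $\|f\|^2$. They increase with $\lambda$, and multiplying $\lambda$ by $c\ge1$ multiplies them by at most $c$. Also

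$$D(k_t,\lambda)=\lambda\ell_\lambda(t),\qquad D(L\varphi,\lambda)\le\lambda\|\varphi\|^2,\qquad\|f\|^2\le(1+\mu_1/\lambda)D(f,\lambda).\tag{8}$$

For every $g$ we have

$$\langle f,(T_{\overline X}+\lambda)^{-1}f\rangle\ge2\langle f,g\rangle-\langle g,(T_{\overline X}+\lambda)g\rangle.\tag{9}$$

Taking $g=(T+\lambda)^{-1}f$ and averaging gives the familiar bound $F_m\ge D$. The first lemma improves it by using a random $g$ that is nearly orthogonal to the sampled sections of large leverage.

**Lemma 2.1.** With $w=m/(m+\ell_\lambda)$,

$$\mathbb E(T_{\overline X}+\lambda)^{-1}\succeq\frac m{m+2}(T_w+\lambda)^{-1}.$$

**Proof.** Write $\|g\|_*^2=\langle g,(T+\lambda)g\rangle=\|L^*g\|^2+\lambda\|g\|^2$. Fix $h\in L_2(\rho_X)$ and set

$$a=wL^*h,\qquad\xi_i=a(x_i)(T+\lambda)^{-1}k_{x_i},\qquad\xi=\mathbb E\xi_i=(T+\lambda)^{-1}La.$$

Let $v=\|\xi\|_*^2=\langle a,L^*\xi\rangle$. Since $\|L^*\xi\|^2\le v$, the Cauchy–Schwarz inequality gives $v\le\|a\|^2$. Moreover,

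$$\mathbb E\|\xi_i-\xi\|_*^2=\int_Xa^2\ell_\lambda\,d\rho_X-v.$$

Take $g=h-\frac1m\sum_i(\xi_i-\xi)$, so that $\mathbb Eg=h$. Because $1-w\ell_\lambda/m=w$,

$$\langle g,k_{x_1}\rangle=a(x_1)+\frac1mL^*\xi(x_1)-\frac1m\sum_{i\ge2}\langle\xi_i-\xi,k_{x_1}\rangle.$$

Given $x_1$, the terms of the last sum are independent and centred. By symmetry in the centres,

$$\mathbb E\langle g,T_{\overline X}g\rangle=\mathbb E\langle g,k_{x_1}\rangle^2=\Big\|a+\frac1mL^*\xi\Big\|^2+\frac{m-1}{m^2}\mathbb E\|L^*(\xi_1-\xi)\|^2.$$

Also $\mathbb E\|g\|^2=\|h\|^2+\frac1m\mathbb E\|\xi_1-\xi\|^2$. Therefore

$$\begin{aligned}\mathbb E\langle g,(T_{\overline X}+\lambda)g\rangle&\le\lambda\|h\|^2+\|a\|^2+\frac{2v}m+\frac v{m^2}+\frac1m\mathbb E\|\xi_1-\xi\|_*^2\\&=\lambda\|h\|^2+\int_X\frac{a^2}w\,d\rho_X+\Big(\frac1m+\frac1{m^2}\Big)v.\end{aligned}$$

The integral equals $\langle h,T_wh\rangle$ and is at least $\|a\|^2\ge v$. So the right side is at most $(1+2/m)\langle h,(T_w+\lambda)h\rangle$. Take expectations in (9) and choose $h=\frac m{m+2}(T_w+\lambda)^{-1}f$. □

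For the upper estimates, fix $m$ and $\lambda$. For $0\le p\le m$ define

$$R_p(f)=\mathbb E\min_{\alpha\in\mathbb R^p}\Big\{\Big\|f-\sum_{j\le p}\alpha_jk_{x_j}\Big\|^2+\lambda m\|\alpha\|_2^2\Big\}.$$

These quadratic forms decrease from $R_0=\|\cdot\|^2$ to $R_m=F_m(\cdot,\lambda)$.

**Lemma 2.2.** For all $f,\varphi\in L_2(\rho_X)$ and integers $p\ge0$, $q\ge1$ with $p+q\le m$,

$$R_{p+q}(f)\le\|f-L\varphi\|^2+\frac1q\int_X\varphi(t)^2\big(\lambda m+R_p(k_t)\big)d\rho_X(t),\tag{10}$$

$$R_m(f)\le\|f-L\varphi\|^2+\int_X\varphi(t)^2\Big(\lambda+\frac2mR_{\lfloor m/2\rfloor}(k_t)\Big)d\rho_X(t).\tag{11}$$

**Proof.** For (10), give each centre with $p<j\le p+q$ the coefficient $\varphi(x_j)/q$. The expected penalty of these coefficients is $\lambda m\|\varphi\|^2/q$. The residual

$$r=f-\frac1q\sum_{p<j\le p+q}\varphi(x_j)k_{x_j}$$

is independent of the first $p$ centres. Approximating it optimally with those centres costs $\mathbb ER_p(r)$ on average. Since $R_p$ is a quadratic form,

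$$\mathbb ER_p(r)=R_p(f-L\varphi)+\frac1q\Big(\int_X\varphi(t)^2R_p(k_t)\,d\rho_X(t)-R_p(L\varphi)\Big).$$

This proves (10).

For (11), split the indices into sets $I_1,I_2$, each of size at least $p=\lfloor m/2\rfloor$. Put

$$\alpha_j^0=\frac{\varphi(x_j)}m,\qquad r_i=\frac1m\sum_{j\in I_i}\big(L\varphi-\varphi(x_j)k_{x_j}\big)\quad(i=1,2).$$

Let $\beta^i$ minimize $\|r_i-f_\beta\|^2+\lambda m\|\beta\|_2^2$ among vectors supported on $I_{3-i}$. For $\alpha=\alpha^0+\beta^1+\beta^2$, the expression in (1) equals $\|V_0+V_1+V_2\|^2$ in $L_2(\rho_X)\oplus\mathbb R^m$, where

$$V_0=(f-L\varphi,\sqrt{\lambda m}\,\alpha^0),\qquad V_i=(r_i-f_{\beta^i},\sqrt{\lambda m}\,\beta^i).$$

Given the centres in $I_{3-i}$, the product $\langle V_0,V_i\rangle$ is a fixed linear function of the centred variable $r_i$, so it has mean zero. Consequently

$$R_m(f)\le\mathbb E\|V_0\|^2+2\mathbb E\|V_1\|^2+2\mathbb E\|V_2\|^2.$$

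Here $\mathbb E\|V_0\|^2=\|f-L\varphi\|^2+\lambda\|\varphi\|^2$, and

$$\mathbb E\|V_i\|^2\le\mathbb ER_p(r_i)\le\frac{|I_i|}{m^2}\int_X\varphi(t)^2R_p(k_t)\,d\rho_X(t).$$

This proves (11). □

**Proof of Theorem 1.4 (a) and (b).** Part (a) is Lemma 2.1, rewritten by (6), (7) and (8).

For (b), formula (7) represents $P_{i+1}$ with the weight $w_i(t)=\lambda/(\lambda+P_i(k_t)/n)$. These weights decrease pointwise to a positive limit, so the operators $T_{w_i}$ converge in norm. It follows that $D_n^*=\Phi_n[D_n^*]$. By (10),

$$R_p\le AD_n^*\quad\Longrightarrow\quad R_{p+q}\le\frac{\max\{m,An\}}q\,D_n^*.$$

By (8), we may start from $p=0$ and $A=1+\mu_1/\lambda$. A step with $q=2n$ replaces $A$ by $\max\{m/(2n),A/2\}$. After $\lceil\log_2(1+\mu_1/\lambda)\rceil$ such steps we have $A=m/(2n)$, and at most $m/2$ centres have been used. One more step, with all the remaining centres, gives $A\le2$. □

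**Proof of Theorem 1.3.** (a) Let $w=m/(m+\ell_\lambda)$. The hypothesis and Lemma 2.1 give $(T_w+\lambda)^{-1}\preceq3\gamma(T+\lambda)^{-1}$, that is,

$$T+\lambda\preceq3\gamma(T_w+\lambda).$$

Put $n=\lceil6\gamma m\rceil\le7\gamma m$ and $G=\{\ell_\lambda\le n\}$. Outside $G$ we have $w\le1/(6\gamma)$, so $T_w\preceq T_G+T/(6\gamma)$. Hence

$$T+\lambda\preceq3\gamma(T_G+\lambda)+T/2.$$

Moving the last term to the left shows that $G$ is $(6\gamma,\lambda)$-dominating.

(b) Put $\tau_j=2^j\lambda$ and $\nu_j=n_\gamma(\tau_j)$. Let $J$ be the least $j\ge0$ with $\tau_j\ge\mu_1$. Define

$$q_j=\lceil2^{-j-3}m+2\gamma\nu_j\rceil,\qquad Q_j=\sum_{j\le i<J}q_i.$$

By hypothesis, $Q_0\le m/4+3\gamma\sum_{j<J}\nu_j\le m$. We prove by downward induction that

$$R_{Q_j}\le8\gamma D(\cdot,\tau_j),\qquad0\le j\le J.\tag{12}$$

For $j=J$ this follows from (8). Suppose that it holds for $j+1$, and let $G=\{\ell_{\tau_j}\le\nu_j\}$. By (7) and domination, for every $f$ there is $\varphi$ supported on $G$ with

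$$\|f-L\varphi\|^2+\tau_j\|\varphi\|^2\le\gamma D(f,\tau_j).$$

For $t\in G$, the induction hypothesis and (8) give $R_{Q_{j+1}}(k_t)\le16\gamma\tau_j\nu_j$. Thus

$$\frac{\lambda m+R_{Q_{j+1}}(k_t)}{q_j}\le\tau_j\,\frac{2^{-j}m+16\gamma\nu_j}{q_j}\le8\tau_j.$$

Now (10) yields (12) for $j$. The case $j=0$ proves (b), since $R_m\le R_{Q_0}$. □

**Proof of Theorem 1.1.** Constants below may depend on $K$, $\rho_X$ and the sequence, but not on $m$ or the target. Doubling implies

$$\lambda_p\le(2m/p)^B\lambda_m\qquad(1\le p\le m).\tag{13}$$

*(i) implies (ii).* Let $\|\varphi\|\le1$ and $1\le l\le m$. Take $l$ disjoint blocks of $p=\lfloor m/l\rfloor$ centres, so that $m/p\le2l$. With probability at least $1-2^{-l}$, some block has K-functional at most $C\lambda_p$ at the parameter $\lambda_p$. Since $\lambda_mm\le2l\lambda_pp$, using that block alone gives $K_{\overline X}(L\varphi,\lambda_m)\le2lC\lambda_p$. By (13),

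$$\mathrm{Prob}\big\{K_{\overline X}(L\varphi,\lambda_m)>C_1l^{B+1}\lambda_m\big\}\le2^{-l}.$$

After enlarging $C_1$, this also holds for $l>m$, because $K_{\overline X}(L\varphi,\lambda_m)\le\mu_1$ and $\lambda_1\le(2m)^B\lambda_m$. This proves the assertion about confidence.

Summing the tail gives $F_m(L\varphi,\lambda_m)\le C_2\lambda_m\|\varphi\|^2$. For $\lambda\ge\lambda_m$ and arbitrary $f,\varphi$, it follows that

$$F_m(f,\lambda)\le2F_m(f-L\varphi,\lambda)+2F_m(L\varphi,\lambda)\le2\|f-L\varphi\|^2+2C_2\lambda\|\varphi\|^2.$$

Minimizing over $\varphi$ gives the upper bound in (ii). The lower bound was noted after (9).

*(ii) implies (iii).* Apply Theorem 1.3(a) and take $\gamma=7C$.

*(iii) implies (i).* Fix $n$, and let $p_j$ be the least $p\ge1$ with $\lambda_p\le2^j\lambda_n$. Applying (13) to $p_j-1$ and $n$ gives

$$p_j\le4n2^{-j/B}\quad\text{whenever }p_j\ge2.\tag{14}$$

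The indices with $p_j=1$ and $2^j\lambda_n<\mu_1$ satisfy $\lambda_1\le2^j\lambda_n<\mu_1$, so their number is bounded independently of $n$. Since $n_\gamma(2^j\lambda_n)\le\gamma p_j$,

$$4\gamma\sum_{j\ge0,\ 2^j\lambda_n<\mu_1}n_\gamma(2^j\lambda_n)\le C_3n$$

for some $C_3\ge1$. If $m\ge C_3$, take $n=\lfloor m/C_3\rfloor$. For $\|\varphi\|\le1$, Theorem 1.3(b) and (13) give

$$F_m(L\varphi,\lambda_m)\le F_m(L\varphi,\lambda_n)\le8\gamma\lambda_n\le C_4\lambda_m.$$

For $m<C_3$ use $F_m\le\mu_1$. Markov's inequality yields (i). □

**Proof of Theorem 1.4(c).** Let $m\ge2$, $p=\lfloor m/2\rfloor$ and $c_0=\max\{3,6^B\}$. By (13), $c_0\lambda\ge\lambda_p$. Hence Theorem 1.1(ii) gives

$$R_p=F_p(\cdot,\lambda m/p)\le F_p(\cdot,c_0\lambda)\le Cc_0D(\cdot,\lambda).$$

For $m=1$, (8) gives $R_0\le(1+\mu_1/\lambda_1)D(\cdot,\lambda)$. Insert these bounds in (11). □

**Proof of Theorem 1.2.** Let $u_j$ be orthonormal eigenfunctions of $T$. Each $\sqrt{\mu_j}u_j$ has the form (2) with $\|\varphi\|\le1$. The squared distances of $u_1,\dots,u_{2m}$ from any space of dimension at most $m$ sum to at least $m$. So for every design, one of them has mean at least $1/2$. Also $T_{\overline X}\preceq\kappa^2I$ for all centres. Therefore, for any general kernel,

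$$e_m^{\rm opt}(\lambda)\ge\max\Big\{\frac{\mu_{2m}}2,\ \frac{\lambda\mu_1}{\lambda+\kappa^2}\Big\}.\tag{15}$$

For the upper bound, fix $n$. Put $\tau_j=2^j\mu_n$ and $\theta=2^{-1/(2B)}$, where $B$ is a doubling exponent of $(\mu_m)$. Draw the centres independently from $\omega\,d\rho_X$, with the probability density

$$\omega=\frac12+\frac{1-\theta}2\sum_{j\ge0}\theta^j\frac{\ell_{\tau_j}}{\mathcal N(\tau_j)}.$$

The proof of Theorem 1.3 used only a bounded measurable family $(k_t)$ in a separable Hilbert space and a probability measure on its index set. We may therefore apply it to $\tilde k_t=k_t/\sqrt{\omega(t)}$ and $\omega\,d\rho_X$. This leaves $T$ and $D$ unchanged and replaces $\ell_\lambda$ by $\ell_\lambda/\omega$. Since $\omega\ge1/2$, the original K-functional is at most twice the new one.

The tail assumption gives $\mathcal N(\mu_p)\le Cp$. Define $p_j$ as before, for the sequence $(\mu_m)$. If $\tau_j<\mu_1$, then $p_j\ge2$, and by (14) the new critical leverage satisfies

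$$\tilde n_1(\tau_j)\le\Big\lceil\frac{2\mathcal N(\tau_j)}{(1-\theta)\theta^j}\Big\rceil\le C'p_j\theta^{-j}\le4C'n\theta^j.$$

These numbers sum to $O(n)$. So for $m\ge C''n$ and $\|\varphi\|\le1$, Theorem 1.3(b) gives $\mathbb EK_{\overline X}(L\varphi,\mu_n)\le16\mu_n$. Hence $e_m^{\rm opt}(\lambda)\le16(\lambda+\mu_n)$ for all $\lambda$. Take $n=\lfloor m/C''\rfloor$ and use (13); for $m<C''$ use $e_m^{\rm opt}\le\mu_1$. Together with (15), this proves $e_m^{\rm opt}(\lambda)\asymp\lambda+\mu_m$.

If $n_\gamma(\mu_m)\le\gamma m$ for all $m$, then Theorem 1.1(ii) gives $e_m(\lambda)\le e_m(\lambda+\mu_m)\le C(\lambda+\mu_m)$. Conversely, if $e_m\asymp e_m^{\rm opt}$, then $e_m(\mu_m)=O(\mu_m)$. Markov's inequality gives statement (i) of Theorem 1.1, and hence (iii). □

We now illustrate the criterion. In the first two examples, the eigenvalues are assumed to be as in Theorem 1.2.

**Example 2.1 (invariant kernels).** Let $K$ be invariant under a compact group acting transitively on $X$. For the invariant probability measure, $D(k_t,\lambda)$ does not depend on $t$. A density bounded above and away from zero changes $D$ only by bounded factors. For all such marginals, $\sup\ell_\lambda\le C\mathcal N(\lambda)$, so sample centres are optimal.

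For instance, the indefinite kernel $\max\{x\cdot t,0\}$ on the sphere $S^d$ has $\mu_m\asymp m^{-1-3/d}$ [20]. Every target (2) is then approximated with mean squared error $O(m^{-1-3/d})$, without the logarithm that (4) would introduce.

**Example 2.2 (small-ball condition).** Suppose that $\|g\|\le A\int_X|g|\,d\rho_X$ for every $g=L^*h$. Put $G=\{\ell_\lambda\le\lceil4A^2\mathcal N(\lambda)\rceil\}$. Then $\rho_X(G^c)\le1/(4A^2)$, so $\|g\|\le A\|g1_G\|+\|g\|/2$. Thus $G$ is $(4A^2,\lambda)$-dominating, and sample centres are again optimal.

This applies to $K(x,t)=\sum_jj^{-b/2}\psi_j(x)\psi_j(t)$ when the $\psi_j$ are independent and symmetric, with variance one and uniformly bounded fourth moments. Take $\|\psi_j\|_\infty=j^\sigma$ with $0<\sigma<b/4-1/2$. Then $K$ is bounded, but $\mathcal N_\infty(m^{-b})\ge cm^{1+2\sigma}$. Condition (4) therefore asks for polynomially more centres than are needed.

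**Example 2.3 (suboptimal sample centres).** Partition $X$ into sets $A_j$ of measure $\pi_j=cj^{-a}$, where $a>1$. For $b\ge2a$, put

$$K(x,t)=\sum_jj^{-b/2}\pi_j^{-1}1_{A_j}(x)1_{A_j}(t).$$

Then $\mu_j=j^{-b}$, and $\ell_\lambda=\pi_j^{-1}\mu_j/(\mu_j+\lambda)$ on $A_j$. A union of these sets is $(\gamma,\lambda)$-dominating exactly when it contains every $A_j$ with $\mu_j>(\gamma-1)\lambda$. So $n_\gamma(\lambda)\asymp\lambda^{-a/b}$ as $\lambda\to0$, for each $\gamma>1$. The statements of Theorem 1.1 hold for $\lambda_m=m^{-\beta}$ exactly when $\beta\le b/a$, whereas designed centres reach $\beta=b$.

**Remark 2.1.** The sum in Theorem 1.3(b) cannot in general be replaced by its first term. For the identity kernel on $d\ge2$ equally likely points, $n_\gamma(\lambda)\le d$. However, $F_m(f,\lambda)\ge(1-1/d)^m\|f\|^2$ and $D(f,\lambda)\le\lambda d^2\|f\|^2$. As $\lambda\to0$, the number of centres needed has order $d\log(1/\lambda)$, which is the order of the sum.

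**Remark 2.2.** The fixed point $D_m^*$ cannot replace $\Phi_m[D]$ in Theorem 1.4(a). Let $X=\{1,\dots,d\}\times\{\pm1\}$ carry the uniform measure, and let $k_{(i,\pm)}=u_i\pm u_0$ with $u_0,\dots,u_d$ orthonormal. Take $m=\lceil d^{3/4}\rceil$ and $\lambda=d^{-3}$, with $d$ large.

By the birthday estimate, the sample contains a pair $(i,+),(i,-)$ with probability at least $1-e^{-c\sqrt d}$. Hence $F_m(u_0,\lambda)=O(d^{-9/4})$. On the other hand, Theorem 1.4(b) with $m'=O(m\log d)$ centres gives $D_m^*(k_t)\ge\frac12(1-m'/d)\ge\frac14$. The fixed point equation then yields $D_m^*(u_0)\ge1/(4m+1)$, which has order $d^{-3/4}$.

## 3 Applications to regression and classification

We now pass from approximation to learning. Split the sample into $m$ inputs, which serve as centres, and $s$ further pairs $(x_i',y_i')$. Define

$$f_z=f_{\alpha_z},\qquad\alpha_z=\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1s\sum_{i=1}^s\big(y_i'-f_\alpha(x_i')\big)^2+\lambda m\|\alpha\|_2^2\Big\}.\tag{16}$$

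Fix $b>1$ and consider the condition

$$n_\gamma(m^{-b})\le\gamma m\quad\text{for some }\gamma\ge1\text{ and all }m.\tag{17}$$

By Theorem 1.1 and (15), it implies $\mu_j=O(j^{-b})$, and hence $\mathcal N(m^{-b})=O(m)$.

**Theorem 3.1.** Fix $K$, $\rho_X$ and $M\ge\kappa$. Take $m=\lfloor s^{1/(b+1)}\rfloor$ and $\lambda=m^{-b}$. Consider all $\rho$ with marginal $\rho_X$ and $f_\rho=L\varphi$, $\|\varphi\|\le1$. The bound

$$\mathbb E\big[\|f_z-f_\rho\|^2+\lambda m\|\alpha_z\|_2^2\big]=O\big(s^{-b/(b+1)}\big)\tag{18}$$

holds uniformly over these distributions if and only if (17) holds.

The exponent in (18) is the minimax exponent for eigenvalues of order $j^{-b}$ [21]. For such eigenvalues, (15) shows that the order of $m$ cannot be reduced by any choice of centres independent of the target.

**Proof.** The quantity inside the expectation is at least $K_{\overline X}(f_\rho,\lambda)$. Every $L\varphi$ with $\|\varphi\|\le1$ is bounded by $\kappa$, so it is an admissible regression function. Thus (18) implies $e_m(m^{-b})=O(m^{-b})$, and Theorem 1.1 gives (17).

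Conversely, assume (17). Condition on the centres and put

$$u(x)=m^{-1/2}(K(x,x_j))_{j=1}^m,\qquad\Sigma=\int_Xuu^\top d\rho_X,\qquad\widehat\Sigma=\frac1s\sum_iu(x_i')u(x_i')^\top.$$

Then $\|u\|_2\le\kappa$, and $\Sigma$ has the same nonzero eigenvalues as $T_{\overline X}$. The function $A\mapsto\operatorname{tr}A(A+\lambda)^{-1}$ is concave, so

$$N_{\overline X}:=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\quad\text{satisfies}\quad\mathbb EN_{\overline X}\le\mathcal N(\lambda).\tag{19}$$

Write $a_z=\sqrt m\,\alpha_z$, and let $a^*/\sqrt m$ be the minimizer in (1) for $f_\rho$. The quantity in (18) equals

$$K_{\overline X}(f_\rho,\lambda)+\|(\Sigma+\lambda)^{1/2}(a_z-a^*)\|_2^2.\tag{20}$$

The normal equations give $a_z-a^*=(\widehat\Sigma+\lambda)^{-1}\eta$, where

$$\eta=\frac1s\sum_i\big(y_i'-a^*\cdot u(x_i')\big)u(x_i')-\lambda a^*$$

has conditional mean zero. Since $\mathbb E[(y-a^*\cdot u(x))^2\mid x]\le M^2+(f_\rho(x)-a^*\cdot u(x))^2$,

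$$\mathbb E\big[\|(\Sigma+\lambda)^{-1/2}\eta\|_2^2\mid\overline X\big]\le\frac{M^2N_{\overline X}}s+\frac{\kappa^2K_{\overline X}(f_\rho,\lambda)}{\lambda s}.$$

We use the matrix Chernoff inequality [22]. If independent positive semidefinite $m\times m$ matrices have mean $I$ and norm at most $R$, then the average of $s$ of them is $\succeq I/2$ except with probability at most $me^{-s/(8R)}$. Apply it to $(\Sigma+\lambda)^{-1/2}(uu^\top+\lambda)(\Sigma+\lambda)^{-1/2}$, with $R=1+\kappa^2/\lambda$. As $\lambda\le1$ and $\lambda s\ge m$, we obtain $\widehat\Sigma+\lambda\succeq(\Sigma+\lambda)/2$ except with probability at most $me^{-cm}$.

On this event, the second term of (20) is at most $4\|(\Sigma+\lambda)^{-1/2}\eta\|_2^2$. On its complement, $\lambda\|a_z\|_2^2\le M^2$ shows that (20) is $O(1/\lambda)$. So the left side of (18) is at most

$$\Big(1+\frac{4\kappa^2}m\Big)F_m(f_\rho,\lambda)+\frac{4M^2\mathcal N(\lambda)}s+O(m^{b+1}e^{-cm}).$$

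By Theorem 1.1 this is $O(m^{-b})$. □

For classification, let $y\in\{-1,1\}$. Write $\mathcal R(g)=\mathrm{Prob}\{g(x)\ne y\}$, and let $f_c=\operatorname{sgn}f_\rho$ be the Bayes rule. Since Theorem 1.1(ii) covers every target, we can weaken (2) to $f_\rho=T^{r/2}\varphi$ with $0<r\le1$. The case $r=1$ gives the same class as (2).

**Theorem 3.2.** Assume (17) and $f_\rho=T^{r/2}\varphi$, where $0<r\le1$ and $\|\varphi\|\le1$. Take $m=\lfloor s^{1/(br+1)}\rfloor$ and $\lambda=m^{-b}$ in (16). Then

$$\mathbb E\mathcal R(\operatorname{sgn}f_z)-\mathcal R(f_c)=O\big(s^{-br/(2br+2)}\big).$$

**Proof.** We use the leave-one-out argument of Forster and Warmuth [23]. Condition on the centres and add an independent pair $(x,y)=(x_{s+1}',y_{s+1}')$. Let $a^+$ minimize

$$\sum_{i\le s+1}(y_i'-a\cdot u(x_i'))^2+s\lambda\|a\|_2^2.$$

Put $S=\sum_{i\le s+1}u(x_i')u(x_i')^\top$ and $h=u(x)^\top(S+s\lambda)^{-1}u(x)\in[0,1)$. The Sherman–Morrison formula gives $a^+\cdot u(x)=(1-h)f_z(x)+hy$. The function $\tilde f(x)=(1-h)^2f_z(x)$ does not depend on $y$ and has the same sign as $f_z(x)$. It satisfies

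$$y-\tilde f(x)=(1-h)\big(y-a^+\cdot u(x)\big)+h(2-h)y.$$

By convexity, $(y-\tilde f(x))^2\le(y-a^+\cdot u(x))^2+4h$.

The $s+1$ pairs are exchangeable. Averaging over them and comparing $a^+$ with $a^*$ gives

$$\mathbb E\big[(y-a^+\cdot u(x))^2\mid\overline X\big]\le\mathbb E(y-f_\rho(x))^2+K_{\overline X}(f_\rho,\lambda).$$

Exchangeability and concavity also give

$$\mathbb E[h\mid\overline X]=\frac{\mathbb E[\operatorname{tr}S(S+s\lambda)^{-1}\mid\overline X]}{s+1}\le\frac{N_{\overline X}}s.$$

By (7), $D(f_\rho,\lambda)\le\lambda^r$. Hence (19) and Theorem 1.1 yield

$$\mathbb E\|\tilde f-f_\rho\|^2\le F_m(f_\rho,\lambda)+\frac{4\mathcal N(\lambda)}s=O\Big(m^{-br}+\frac ms\Big)=O\big(s^{-br/(br+1)}\big).$$

The excess misclassification error is the integral of $|f_\rho|$ over the set where the signs of $\tilde f$ and $f_\rho$ differ. On that set $|f_\rho|\le|\tilde f-f_\rho|$, so the Cauchy–Schwarz inequality finishes the proof. □

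## 4 Conclusion

For a general kernel, the number of sample centres needed to reach a given level of the K-functional is governed by the critical leverage. At polynomial rates the characterization is exact up to constants. It decides whether sample centres match designed ones, and whether scheme (16) attains the regularized risk bound (18). Bounded leverage and the small-ball condition are two special cases. At faster rates, Theorem 1.3 leaves a logarithmic factor between its two bounds, and Remark 2.1 shows that this factor can occur.

The characterization concerns each target separately and compares with designs that do not depend on the target. Its necessity part uses the coefficient penalty in (1). We have not characterized approximation with unrestricted coefficients, and Remark 2.2 shows that the self-consistent equation does not describe that problem in general.
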